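# Uniform choice of the vicinity for classifying missing sites of a random field

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel rule of Younso (2017) classifies a missing site of a random field on $\mathbb Z^N$ from a fixed vicinity, and attains the Bayes risk attached to that vicinity. We ask whether the vicinity can be chosen in advance so that little is lost against the Bayes rule that sees the whole field. Consider finitely dependent fields with a given range and alphabet, whose sites are missing independently with probability $p<1$. We prove that such a choice exists for every range and alphabet if and only if $N\le 2$ and $p>0$. The positive result also covers hidden Markov fields. For $N\ge3$, we construct finitely dependent fields whose Bayes risk jumps from almost $0$ to almost $1/2$ at any prescribed value of $p$. The same dichotomy governs the uniform consistency of the kernel rule.

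**Keywords** Bayes risk, Kernel rule, Random field, Vicinity, Missing data, Imry–Ma phenomenon

## 1. Introduction

A missing pixel of an image, or a missing voxel of a scan, is usually restored from the observed sites around it. Nonparametric methods of this kind are studied in [3] and [13]. For classification, Younso [16] introduced a kernel rule that uses only the features in a vicinity of the missing site. Younso, Kanaya and Azhari [17] studied its strong consistency under β-mixing, with a bounded set of missing sites. Their benchmark is the Bayes risk for the chosen vicinity, and they observe that larger samples allow more freedom in this choice. This raises a prior question: how large must the vicinity be?

We consider a strictly stationary random field $\{X_i\}_{i\in\mathbb Z^N}$ with values in $\mathbb R^d$ and labels $Y_i=\psi(X_i)\in\{0,\dots,M\}$. Labels have this form in both experiments of [17]. In general one may append the label to the feature vector, since observed sites are labeled.

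Each site is missing with probability $p$, independently of the other sites and of the field. We put $q=1-p$ and denote the observed set by $\mathcal S$. The site to be classified is the origin, which is never observed. Thus $p=0$ corresponds to a single missing site. For $\nu\subset\mathbb Z^N\setminus\{0\}$, write $X_\nu=(X_i)_{i\in\nu}$ and
$$L^*(\nu)=1-\mathbb E\max_{0\le k\le M}\mathbb P(Y_0=k\mid X_\nu).$$
With $\Lambda_r=\{-r,\dots,r\}^N$ and $\Lambda_\infty=\mathbb Z^N$, the Bayes risk at radius $r$ is
$$L_r^*(p)=\mathbb E\,L^*\big((\mathcal S\cap\Lambda_r)\setminus\{0\}\big),\qquad 1\le r\le\infty. \tag{1.1}$$
By martingale convergence, $L_r^*(p)\downarrow L_\infty^*(p)$ for each field. Since the law of the field is unknown, we want this convergence to be uniform.

**Definition 1.1.** A class of labeled fields is called *uniformly local at $p$* if the supremum of $L_r^*(p)-L_\infty^*(p)$ over the class tends to zero as $r\to\infty$.

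The closest result known to us is due to El Alaoui and Montanari [9]. They consider independent hidden labels on an amenable graph, with noisy observations on the edges and a random fraction of the labels revealed. For each such model, they prove that local rules are asymptotically optimal for *almost every* value of this fraction. For partially observed planar Markov fields, [6] gives percolation conditions under which the relevant neighborhood is finite. Jumps of the optimal erasure-decoding error are known for codes on sparse random graphs [14], which do not have the geometry of a lattice.

In this paper, we show that exceptional values of $p\in(0,1)$ cannot occur when $N\le2$, and can be placed anywhere when $N\ge3$. The mechanism is the one predicted by Imry and Ma [12] for disordered magnets, with the missing sites in the role of the disorder. Our planar proof adapts to mutual information the rounding argument of Aizenman and Wehr [2] and its quantitative forms [1,7]. In higher dimension, we adapt the Peierls argument of Ding and Zhuang [8] to a random linear code, replacing their spin flip by duality of codes.

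## 2. Notation and general hypotheses

We write $H$ for entropy and $I$ for mutual information, with natural logarithms. A cube of side $\ell$ is a translate of $\{1,\dots,\ell\}^N$, and $e_1,\dots,e_N$ are the unit vectors.

**Definition 2.1.** A field is *$m$-dependent* if $X_E$ and $X_{E'}$ are independent whenever $\operatorname{dist}(E,E')>m$. For integers $m\geq1$ and $a\ge2$, let $\mathcal D(m,a)$ be the class of stationary $m$-dependent fields with values in $\{1,\dots,a\}$, with any labeling $\psi$.

These fields satisfy the β-mixing assumption of [17]. Conversely, that assumption places no restriction on the sizes of $E$ and $E'$, and Bradley [5] showed that for $N\ge2$ it forces $m$-dependence. Our positive result needs only the following hypothesis.

**Assumption 1.** There is $\kappa\in(0,\infty)$ such that $I(X_B;X_{B^c})\le\kappa\ell^{N-1}$ for every cube $B$ of side $\ell\ge1$.

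The construction for $N\ge3$ uses linear codes on the edges of the lattice, in the sense of Tanner [15]. Fix an integer $J\ge1$ and put $D=NJ$ and $\mathbb W=\mathbb F_2^{2D}$. For a finite $V\subset\mathbb Z^N$, let $E(V)$ be the set of nearest-neighbor edges meeting $V$, and $\partial V$ the set of those with exactly one endpoint in $V$. If $f$ assigns an element of $\mathbb F_2^J$ to each edge, then $f_v\in\mathbb W$ lists its values on the $2N$ edges at $v$, in a fixed order of directions. For a family $C=(C_v)$ of subspaces of $\mathbb W$, set
$$\mathcal K(V,C)=\{f:E(V)\to\mathbb F_2^J:\ f_v\in C_v\text{ for all }v\in V\}.$$
Let $\mathcal K^0(V,C)$ be the kernel, and $\mathcal P(V,C)$ the image, of the restriction of $\mathcal K(V,C)$ to $\partial V$. Finally, write $C^\perp=(C_v^\perp)$ and $h_v=\dim C_v-D$.

## 3. Preliminary lemmas

The first two lemmas serve for Theorem 4.1 and the last two for Theorem 4.2.

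**Lemma 3.1.** *Assumption 1 holds with $\kappa=2Nm\log a$ for every field in $\mathcal D(m,a)$ and every stationary Markov field of range $m$ with $a$ states. It still holds if such a field is observed through independent noise at each site.*

*Proof.* Let $B'$ be the set of sites of $B$ within distance $m$ of $B^c$, so that $|B'|\le2Nm\ell^{N-1}$. The vector $X_{B\setminus B'}$ is independent of $X_{B^c}$ in the first case, and conditionally independent of it given $X_{B'}$ in the second. In both cases the chain rule gives $I(X_B;X_{B^c})\le H(X_{B'})\le|B'|\log a$. The last claim is the data processing inequality. □

For a cube $B$ of side $\ell$, a site $i\in B$ and a set $S\subset\mathbb Z^N$, define
$$F_B(S)=I(X_{S\cap B};X_{B^c}),\qquad I_i^B(S)=I\big(X_i;X_{B^c}\mid X_{(S\cap B)\setminus\{i\}}\big),$$
$$\bar I_B(S)=\ell^{-N}\sum_{i\in B}I_i^B(S),\qquad\gamma_\ell(p)=\mathbb E\,\bar I_B(\mathcal S).$$
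Part (b) below is a form of the area identity of coding theory (see [14]). A similar identity is used in [9].

**Lemma 3.2.** *Under Assumption 1, the following hold.*

*(a) $I_i^B(S)$ lies in $[0,\kappa]$, depends only on $S\cap B$, and does not increase when $B$ is enlarged.*

*(b) $-\frac{d}{dp}\mathbb EF_B(\mathcal S)=\ell^N\gamma_\ell(p)$. Hence $\int_0^1\gamma_\ell(p)\,dp\le\kappa/\ell$.*

*(c) If $\ell\le r$, then $(L_r^*(p)-L_\infty^*(p))^2\le\gamma_\ell(p)/2$.*

*Proof.* By the chain rule,
$$I_i^B(S)=I\big(X_i;X_{(S\cup B^c)\setminus\{i\}}\big)-I\big(X_i;X_{(S\cap B)\setminus\{i\}}\big).$$
Both terms are at most $\kappa$, by Assumption 1 with $\ell=1$. When $B$ grows, the first decreases and the second increases. This proves (a).

The chain rule also gives $F_B(S\cup\{i\})-F_B(S\setminus\{i\})=I_i^B(S)$. Differentiating the product measure, and using $0\le F_B\le\kappa\ell^{N-1}$, we get (b).

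The difference $L_r^*-L_\infty^*$ is at most the mean total variation distance between the two conditional laws of $Y_0$. By the inequalities of Pinsker and Jensen and by data processing, its square is at most $\frac12\mathbb EI_0^{\Lambda_r}(\mathcal S)$. Since $B\subset i+\Lambda_r$ for every $i\in B$, part (a) and stationarity give (c). □

The next lemma is Forney's duality for codes on graphs [11]. We include its short proof.

**Lemma 3.3.** *We have $\mathcal P(V,C^\perp)=\mathcal P(V,C)^\perp$ and*
$$\dim\mathcal K(V,C)-\dim\mathcal K^0(V,C^\perp)=\sum_{v\in V}h_v+\frac J2|\partial V|. \tag{3.1}$$

*Proof.* Map $(y_v)\in\bigoplus_{v\in V}C_v^\perp$ to $\sum_vy_v$, where each $y_v$ is extended by zero to $E(V)$. The image is $\mathcal K(V,C)^\perp$. The sum vanishes off $\partial V$ exactly when the $y_v$ agree on shared edges, that is, when they define an element of $\mathcal K(V,C^\perp)$. The sum is then the restriction of this element to $\partial V$. This proves the first claim and identifies the kernel with $\mathcal K^0(V,C^\perp)$. Now (3.1) follows from the rank–nullity theorem and $|E(V)|=N|V|+|\partial V|/2$. □

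Let $\mathcal A$ be the family of finite connected sets $A\ni0$ with connected complement. The first part of the following lemma is the usual count of contours. The second is the coarse-graining bound of Fisher, Fröhlich and Spencer [10]; see also [4, Chapter 7] and [8, Section 3.2].

**Lemma 3.4.** *For $N\ge3$ there is $c_0=c_0(N)>0$ with the following properties. At most $c_0^{-n}$ sets $A\in\mathcal A$ have $|\partial A|=n$. Moreover, let $\Delta_A$ be random variables indexed by the finite subsets of $\mathbb Z^N$, with $\Delta_\emptyset=0$. If $\sigma\le c_0$ and*
$$\mathbb P(|\Delta_A-\Delta_{A'}|\ge x)\le2\exp\Big(-\frac{x^2}{\sigma^2|A\triangle A'|}\Big)\quad\text{for all }A\ne A',\ x>0,$$
*then $\mathbb P\big(|\Delta_A|>|\partial A|\text{ for some }A\in\mathcal A\big)\le e^{-c_0/\sigma^2}$.*

## 4. Main results

**Theorem 4.1.** *Suppose that Assumption 1 holds, and let $r\ge3$. In every dimension,*
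$$\int_0^1\big(L_r^*(p)-L_\infty^*(p)\big)^2dp\le\frac{\kappa}{2r}. \tag{4.1}$$
*For every $p\in(0,1)$,*
$$L_r^*(p)-L_\infty^*(p)\le\begin{cases}\sqrt\kappa\,(pq\,r)^{-1/4}&\text{if }N=1,\\[2pt] 2\sqrt\kappa\,(pq\log\log r)^{-1/4}&\text{if }N=2.\end{cases} \tag{4.2}$$
*In particular, $L_\infty^*$ is continuous on $(0,1)$ when $N\le2$.*

**Theorem 4.2.** *Let $N\ge3$, $\epsilon>0$ and $p_1\in(0,1)$. There are $m$ and $a$ such that, for every $p_*\in(0,p_1]$, some field in $\mathcal D(m,a)$ with binary labels satisfies*
$$L_\infty^*(p)\le\epsilon\ \text{ for }p<p_*,\qquad L_\infty^*(p)\ge\tfrac12-\epsilon\ \text{ for }p\ge p_*.$$

**Corollary 4.3.** *Let $0\le p<1$. All the classes $\mathcal D(m,a)$ are uniformly local at $p$ if and only if $N\le2$ and $p>0$. In every other case, for each $\epsilon>0$ there are $m$ and $a$ such that*
$$\sup_{\mathcal D(m,a)}\big(L_r^*(p)-L_\infty^*(p)\big)\ge\tfrac12-2\epsilon\quad\text{for every finite }r. \tag{4.3}$$

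*Proof.* Sufficiency follows from Lemma 3.1 and Theorem 4.1. The case $p=0$ is Example 5.1 below. For $N\ge3$, fix $p_1\in(p,1)$ and take the field of Theorem 4.2 with $p_*\in(p,p_1]$. Coupling the observed sets in $\Lambda_r$ gives
$$L_r^*(p)\ge L_r^*(p_*)-|\Lambda_r|(p_*-p)\ge\tfrac12-\epsilon-|\Lambda_r|(p_*-p),$$
while $L^*_\infty(p)\le\epsilon$. Let $p_*\downarrow p$. □

**Remark 4.1.** Theorem 4.1 requires no decay of correlations. It applies to every stationary planar Markov field with finitely many states, including at criticality, and to the Gaussian mixtures driven by such a field. We do not claim that the rates in (4.2) are optimal.

**Remark 4.2.** Adding independent uniform $[0,1)$ noise to a field in $\mathcal D(m,a)$ changes no Bayes risk and produces joint densities bounded by one. Hence (4.3) also occurs under the density and mixing assumptions of [17].

## 5. Two examples

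The following examples show that (4.2) needs both a positive missing rate and access to the neighbors' labels. In both, the $U_i$ are fair bits and the $\xi_i$ are Bernoulli variables with mean $\theta>0$, all independent. Addition is modulo 2.

**Example 5.1 (a single missing site).** Put $Y_i=U_i+U_{i+e_1}$ and $X_i=(Y_i,\xi_i,\xi_iU_i)$. After coding its values as integers, this field belongs to $\mathcal D(1,6)$. Almost surely, each of the two half-lines from the origin in the directions $\pm e_1$ contains a site $i\neq0$ with $\xi_i=1$. Summing labels from these sites recovers $U_0$ and $U_{e_1}$, so $L_\infty^*(0)=0$.

If $\xi_{je_1}=0$ for $1\le j\le r$, then flipping $U_{je_1}$ for all $j\ge1$ changes $Y_0$ and changes no feature in $\Lambda_r\setminus\{0\}$. Thus $L_r^*(0)\ge(1-\theta)^r/2$. Letting $\theta\downarrow0$ gives (4.3) for $p=0$, in every dimension.

**Example 5.2 (labels of the neighbors ignored).** Let $N=2$, $Y_i=U_i$ and
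$$X_i=(U_i+U_{i+e_1},\,U_i+U_{i+e_2},\,\xi_i,\,\xi_iU_i),$$
and suppose that only these features are used. They determine $Y_0$ almost surely when $-e_1$ lies in an infinite cluster of $\mathcal S\setminus\{0\}$, an event of probability close to one for small $p$. If $\xi$ vanishes on $\Lambda_r$, flipping all the $U_i$ shows that the features in $\Lambda_r$ carry no information on $Y_0$. Uniformity therefore fails as $\theta\downarrow0$.

## 6. Application to the kernel rule

Suppose that a field in $\mathcal D(m,a)$ is observed on $\mathcal S_n=(\mathcal S\cap\Lambda_n)\setminus\{0\}$. Take $r=r_n$ and the vicinity $\nu=\mathcal S_n\cap\Lambda_r$. We use the rule of [16,17], leaving out the training sites close to the target:
$$g_n(x)=\arg\max_{k}\sum_{i\in\mathcal J_n}\mathbb 1_{\{Y_i=k\}}K\Big(\frac{x-X_{i+\nu}}{b_n}\Big),\qquad\mathcal J_n=\{i\in\mathcal S_n:\ i+\nu\subset\mathcal S_n,\ \|i\|_\infty>3r\}.$$
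Here $K$ is the uniform kernel on $[-1,1]^\nu$ and $0<b_n<1$. Let $L_n=\mathbb P(g_n(X_\nu)\ne Y_0)$.

**Corollary 6.1.** *Let $0\le p<1$, $r_n\to\infty$ and $r_n^N=o(\log n)$. Then $L_n\to L_\infty^*(p)$ for each field in $\mathcal D(m,a)$. If $N\le2$ and $p>0$, the convergence is uniform over $\mathcal D(m,a)$. In all other cases, there are $m$ and $a$ for which no sequence of classifiers converges uniformly.*

*Proof.* Let $r\ge m$ and $w=|\Lambda_r|$, and condition on $\mathcal S$. Put $P(x,k)=\mathbb P(X_\nu=x,Y_0=k)$, and let $\hat P(x,k)$ be the corresponding frequency over $\mathcal J_n$. The rule maximizes $\hat P(x,\cdot)$.

The array $\hat P$ is independent of $(X_\nu,Y_0)$ and unbiased, and its entries have variance at most $(6r+1)^NP(x,k)/|\mathcal J_n|$. At most $a^w$ pairs $(x,k)$ have positive probability. So the conditional risk exceeds $L^*(\nu)$ by at most
$$\sum_{x,k}\mathbb E|\hat P(x,k)-P(x,k)|\le\big((6r+1)^Na^w/|\mathcal J_n|\big)^{1/2}.$$
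For large $n$, the set $\Lambda_n\setminus\Lambda_{3r}$ contains at least $n^N/w$ disjoint translates of $\Lambda_r$. Each is fully observed with probability $q^w$, independently, and its center then lies in $\mathcal J_n$. Since $w=o(\log n)$, we have $\mathbb P(|\mathcal J_n|\ge n^{N/2})\to1$. Therefore $L_n-L_{r_n}^*(p)\to0$ uniformly over $\mathcal D(m,a)$.

This gives the first claim and, with Corollary 4.3, the second. Any classifier based on the data in $\Lambda_n$ has risk at least $L_n^*(p)$, so (4.3) gives the third. □

## 7. Proof of Theorem 4.1

Inequality (4.1) follows from Lemma 3.2(b) and (c) with $\ell=r$. If $N=1$, then $0\le F_B\le\kappa$, and Lemma 3.2(b) gives
$$\ell\gamma_\ell(p)=\frac{\operatorname{cov}(F_B(\mathcal S),|\mathcal S\cap B|)}{pq}\le\kappa\sqrt{\frac\ell{pq}}.$$
Together with Lemma 3.2(c), this proves the first line of (4.2).

Now let $N=2$. Put
$$u=\tfrac12\log\log r,\qquad t=\sqrt{pqu},\qquad k=\lceil u\rceil.$$
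By Lemma 3.2(c), it suffices to find $\ell\le r$ with
$$\gamma_\ell(p)\le4\kappa/t. \tag{7.1}$$
This is trivial if $t\le4$. We therefore assume $t>4$, which implies $u>64$ and $k\ge t/p$.

Let $B$ be a square of side $\ell'\ge t/p$ and let $\mathcal E_B=\{\bar I_B(\mathcal S)\le2\kappa/t\}$. By Lemma 3.2(b), some $p'\in[p-t/\ell',p]$ has $\gamma_{\ell'}(p')\le\kappa/t$. Markov's inequality gives $\mathbb P_{p'}(\mathcal E_B)\ge1/2$. The event depends only on $\mathcal S\cap B$, so the Cauchy–Schwarz inequality yields
$$\frac14\le\mathbb P_{p'}(\mathcal E_B)^2\le\mathbb P_p(\mathcal E_B)\Big(1+\frac{(p-p')^2}{pq}\Big)^{\ell'^2}\le e^u\,\mathbb P_p(\mathcal E_B). \tag{7.2}$$

Next, take $B$ of side $k\ell$ and divide it into $k^2$ squares $B'$ of side $\ell$. Let $T$ be the average of the $\bar I_{B'}(\mathcal S)$. By Lemma 3.2(a), $T\ge\bar I_B(\mathcal S)$, and $T$ is an average of $k^2$ independent variables in $[0,\kappa]$ with mean $\gamma_\ell=\gamma_\ell(p)$. If $\gamma_\ell>4\kappa/t$, Hoeffding's inequality gives
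$$\mathbb P(T<3\kappa/t)\le e^{-2k^2/t^2}\le e^{-8u}\le e^{-u}/8.$$
By (7.2), we then have $T-\bar I_B(\mathcal S)\ge\kappa/t$ with probability at least $e^{-u}/8$. Consequently
$$\gamma_\ell>\frac{4\kappa}t\quad\Longrightarrow\quad\gamma_\ell-\gamma_{k\ell}\ge\frac{\kappa e^{-u}}{8t}.$$
Since $\gamma_1\le\kappa$, inequality (7.1) holds for some $\ell=k^j$ with $j\le\lceil8te^u\rceil$. For this $\ell$,
$$\log\ell\le9te^u\log(u+1)\le e^{2u}=\log r,$$
which proves (4.2). Finally, each $L_r^*$ is a polynomial in $p$, and (4.2) makes the convergence locally uniform on $(0,1)$. □

**Remark 7.1.** The argument also applies to the model of [9] on $\mathbb Z^2$. Let $\theta_i$ be its hidden labels, with $a$ values. Let $O$ be all the edge observations and $O_B$ those inside $B$. Take
$$F_B(S)=I(\theta_{S\cap B};\theta_{B^c},O\mid O_B).$$
This is at most the entropy of the labels on the inner boundary of $B$, hence at most $4\ell\log a$. Its increments are
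$$H(\theta_i\mid O_B,\theta_{(S\cap B)\setminus\{i\}})-H(\theta_i\mid O,\theta_{(S\cup B^c)\setminus\{i\}}),$$
and they satisfy Lemma 3.2(a). So (4.2), with $\kappa=4\log a$, bounds the mean total variation distance between the local and global posteriors. For planar boxes, Theorem B of [9] therefore holds for every positive revealed fraction.

## 8. Proof of Theorem 4.2

In this section, $c$ and $c'$ are positive constants that depend only on $N$ and may change from line to line. Let $J$ be large, and choose $k\ge2$ with $p_1^{k-1}\le2^{-J}$. Put $s=p_*^{k-1}\le2^{-J}$.

### 8.1 The field

Join $v$ to $v\pm ke_j$ for all $v\in\mathbb Z^N$ and all $j$. This graph consists of $k^N$ disjoint copies of the lattice. Take the following independent variables:

- for each edge $e$, a uniform $U(e)\in\mathbb F_2^J$;
- for each vertex $v$, a uniform invertible matrix $G_v$ acting on $\mathbb W$, and a fair bit $\varepsilon_v$;
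- for each vertex $v$, an integer $t_v$, equal to $2D$ with probability $s/(1-s)$, and otherwise equal to $D$ or $D-1$ with conditional probabilities $p_*$ and $1-p_*$.

Define the message, the label and the features at $v$ by
$$Z_v=(G_v,\ \varepsilon_v,\ t_v,\ \text{the first }t_v\text{ coordinates of }G_vU_v),$$
$$Y_v=\varepsilon_v+(G_vU_v)_{2D},\qquad X_v=(Y_v,Z_{v-e_1},\dots,Z_{v-(k-1)e_1}).$$
The field is stationary and $2k$-dependent, and its alphabet depends only on $N$, $J$ and $k$.

Given $\mathcal S$, the different copies of the lattice are independent, so only the copy $k\mathbb Z^N$ matters for $Y_0$. Call a vertex $v$ *lost* if $v+e_1,\dots,v+(k-1)e_1$ are all missing. The message $Z_v$ is observed unless $v$ is lost. For $v\in k\mathbb Z^N$, the events $\{v\text{ is lost}\}$ and $\{v\in\mathcal S\}$ are all independent. From now on we identify this copy with $\mathbb Z^N$.

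If $v$ is lost, then $Y_v$ is independent noise, and we put $C_v=\mathbb W$. Otherwise, let $C_v$ be the common kernel of the first $t_v$ rows of $G_v$ and, if $v\in\mathcal S$, of its last row. What the data of a vertex $v\neq0$ reveal about $U$ is exactly $U_v$ modulo $C_v$.

For $0\le z\le s$, let $\mathbf P_z$ be the law under which the $C_v$ are independent and

- $C_v=\mathbb W$ with probability $s-z$;
- $C_v=\{0\}$ with probability $s+z$;
- otherwise, $C_v$ is a uniform subspace of dimension $D+\chi$, where $\chi\in\{-1,0,1\}$ takes each of the values $\pm1$ with probability $p_*(1-p_*)$.

At $p=p_*$, the subspaces have law $\mathbf P_0$. This law is invariant under $C_v\mapsto C_v^\perp$ and under invertible linear maps of $\mathbb W$, separately at each vertex.

For a cube $V$ and $v\in V$, replace $C_v$ by $\mathbb W$. Let $\rho_v(V)$ and $\rho_v^0(V)$ be the dimensions of the images of $\mathcal K(V,C)$ and $\mathcal K^0(V,C)$ under $f\mapsto f_v$. Both are nondecreasing in the subspaces. By restriction, $\rho_v(V)$ is nonincreasing in $V$. By extension by zero, $\rho_v^0(V)$ is nondecreasing in $V$.

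Given the data of the vertices in $\Lambda_r\setminus\{0\}$, the vector $U_0$ is uniform on an affine space of dimension $\rho_0(\Lambda_r)$. The main step is to show that, for $J$ large and all $r\ge1$,
$$\mathbf P_0\big(\rho_0(\Lambda_r)<2D\big)\le\eta,\qquad\text{where }\eta=c'e^{-cJ}. \tag{8.1}$$
In Sections 8.2 and 8.3 we work under $\mathbf P_0$, with $V=\Lambda_r$, $C_0=\mathbb W$ and $\rho=\rho_0(V)$.

### 8.2 The cost of dualizing a region

For a finite set $A$, put $A_\circ=(A\cap V)\setminus\{0\}$. Let $C^A$ be obtained from $C$ by replacing $C_v$ with $C_v^\perp$ on $A_\circ$, and set
$$\Delta_A=\dim\mathcal K(V,C^A)-\dim\mathcal K(V,C)+\sum_{v\in A_\circ}h_v.$$
We claim that
$$\mathbf P_0(\mathcal E^c)\le e^{-cJ},\qquad\text{where }\mathcal E=\{\Delta_A\le J|\partial A|/10\text{ for all }A\in\mathcal A\}. \tag{8.2}$$

Fix a subspace $P\subset\mathbb W$ and put $d_P=(\dim P-D)_+$. If $C_v$ is uniform of dimension $D-1$, $D$ or $D+1$, then
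$$\dim(P\cap C_v)\ge d_P-1,\qquad\mathbf E|P\cap C_v|\le1+2^{\dim P-D+1}\le3\cdot2^{d_P}.$$
Also $|\dim(P\cap C_v)-d_P|\le D$ for every subspace $C_v$. By Markov's inequality and $s\le2^{-J}$, we obtain for $0\le x\le D$
$$\mathbf P_0\big(|\dim(P\cap C_v)-d_P|\ge x\big)\le3\cdot2^{-x}+2s\le5\cdot2^{-x^2/(N^2J)}. \tag{8.3}$$
Thus $\dim(P\cap C_v)$ is sub-Gaussian with variance proxy $cJ$, uniformly in $P$. The same holds for $\dim(P\cap C_v^\perp)$ and, taking $P=\mathbb W$, for $h_v$.

Let $\Phi=\Delta_A-\Delta_{A'}$, and condition on the subspaces outside $A_\circ\triangle A'_\circ$. Dualizing the subspaces in this set preserves their law and changes the sign of $\Phi$. Hence $\Phi$ has conditional mean zero.

As a function of one $C_v$, the dimension of $\mathcal K(V,C)$ is a constant plus $\dim(P\cap C_v)$, where $P$ is determined by the other subspaces. So $\Phi$, as a function of $C_v$, is a constant plus three signed terms of the kind just considered. Writing $\mathbf E_v$ for integration over $C_v$, we get
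$$\mathbf E_v\exp\big(\lambda(\Phi-\mathbf E_v\Phi)\big)\le e^{cJ\lambda^2},\qquad\lambda\in\mathbb R.$$
By Jensen's inequality, the martingale differences of $\Phi$ satisfy the same bound. Therefore
$$\mathbf P_0(|\Phi|\ge x)\le2\exp\Big(-\frac{cx^2}{J|A\triangle A'|}\Big).$$
Lemma 3.4, applied to $10\Delta_A/J$ with $\sigma^2=c'/J$, gives (8.2).

### 8.3 The contour estimate

Let $A\in\mathcal A$ with $A\subset V$. Let $R_A$ be the space of maps $f:E(V\setminus A)\cup\partial A\to\mathbb F_2^J$ with $f_v\in C_v$ for all $v\in V\setminus A$. Let $R_A^*$ be the set of $f\in R_A$ that vanish on $\partial A$ and have $f_w\ne0$ at every $w\in V\setminus A$ adjacent to $A$. We first show that
$$\mathbf E_0\big[|R_A^*|/|R_A|\big]\le2^{-J|\partial A|}. \tag{8.4}$$

Given $C$, draw $f$ uniformly from $R_A$. For each $e\in\partial A$ whose outer endpoint $w$ lies in $V$, replace $f(e)$ by
$$f(e)+\lambda_e\big(f|_{E(\{w\})\setminus\partial A}\big),$$
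where the $\lambda_e$ are independent uniform linear maps into $\mathbb F_2^J$. Call the result $\tilde f$.

Each modified edge has only one endpoint in $V\setminus A$. So the operation acts on each $f_w$ by an invertible linear map $T_w$, and it carries $R_A$ bijectively onto the space defined by the subspaces $T_wC_w$. By the invariance of $\mathbf P_0$, the pairs $(C,f)$ and $((T_wC_w),\tilde f)$ have the same law.

For $\tilde f$ to meet the conditions defining $R_A^*$, each of the vectors $f|_{E(\{w\})\setminus\partial A}$ must be nonzero. Given such an $f$, the modified values are independent and uniform. The remaining edges of $\partial A$ are unconstrained in $R_A$, so their values are also independent and uniform. This proves (8.4).

Now take $f\in\mathcal K(V,C)$ with $f_0=0$. Let $A$ be the component of the origin in $\{v\in V:f_v=0\}$, with its holes filled. Then $A\in\mathcal A$ and $A\subset V$. The outer restriction of $f$ lies in $R_A^*$. Its inner restriction lies in $\mathcal K^0(A,C')$, where $C'$ equals $C$ except that $C'_0=\{0\}$. Counting these $f$ gives
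$$2^{-\rho}\,|\mathcal K(V,C)|\le\sum_A|\mathcal K^0(A,C')|\,|R_A^*|. \tag{8.5}$$

On $A$ we have $C^A=(C')^\perp$. The space $\mathcal K(V,C^A)$ consists of the pairs in $\mathcal K(A,C^A)\times R_A$ that agree on $\partial A$. Using (3.1) for the family $C^A$ on $A$, we obtain
$$\begin{aligned}\dim\mathcal K(V,C^A)&\ge\dim\mathcal K(A,C^A)+\dim R_A-J|\partial A|\\&=\dim\mathcal K^0(A,C')+D-\sum_{v\in A_\circ}h_v+\dim R_A-\frac J2|\partial A|.\end{aligned}$$
Substitution in (8.5) yields
$$2^{2D-\rho}\le\sum_A2^{\,D+\Delta_A+J|\partial A|/2}\,\frac{|R_A^*|}{|R_A|}.$$

For $A=\{0\}$ we have $\Delta_A=0$ and $J|\partial A|=2D$, so this term has mean at most one by (8.4). Every other $A$ has $|\partial A|\ge4N-2$. By (8.4) and Lemma 3.4, for $J$ large,
$$\mathbf E_0\big[2^{2D-\rho}\mathbb 1_{\mathcal E}\big]\le1+2^{NJ}\sum_{n\ge4N-2}c_0^{-n}2^{-2Jn/5}\le1+c'2^{-J},$$
because $\frac25(4N-2)\ge N+1$ when $N\ge3$. Since $2^{2D-\rho}\ge1+\mathbb 1_{\{\rho<2D\}}$, it follows that
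$$\mathbf P_0(\rho<2D)\le2\,\mathbf P_0(\mathcal E^c)+c'2^{-J}.$$
Together with (8.2), this proves (8.1).

### 8.4 The risk for $p\ge p_*$

Suppose that $\rho_0(\Lambda_r)=2D$ and $t_0\ne2D$. Then $U_0$ is uniform on $\mathbb W$ given the data of the other vertices of $\Lambda_r$, and $Y_0$ remains a fair bit even if $Z_0$ is revealed. Letting $r\to\infty$ and using (8.1), we get
$$L_\infty^*(p_*)\ge\tfrac12(1-\eta-2s). \tag{8.6}$$
The Bayes risk is nondecreasing in $p$, so the same bound holds for all $p\ge p_*$.

### 8.5 The risk for $p<p_*$

Apply Lemma 3.3 to $\Lambda_r\setminus\{0\}$, whose boundary is the disjoint union of $E(\{0\})$ and $\partial\Lambda_r$. It shows that the space defining $\rho_0^0(\Lambda_r)$ for $C^\perp$ is the orthogonal complement of the space defining $\rho_0(\Lambda_r)$ for $C$. Hence (8.1) gives $\mathbf P_0(\rho_0^0(\Lambda_r)>0)\le\eta$.

The laws $\mathbf P_z$ can be coupled so that the subspaces shrink as $z$ grows. By monotonicity in the subspaces and in the cube,
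$$\mathbf E_z\rho_v^0(V)\le2D\eta\quad\text{for all cubes }V,\ v\in V,\ 0\le z\le s. \tag{8.7}$$

Fix $p<p_*$ and let $\bar\rho=\lim_{r\to\infty}\mathbb E\rho_0(\Lambda_r)$ at this missing rate. Here $C_v=\mathbb W$ with probability $p^{k-1}<s$, and $C_v=\{0\}$ with probability $(1-p^{k-1})s/(1-s)>s$. In the remaining case, the last row of $G_v$ is included more often than at $p_*$. So there is $\tau\in(0,s]$ such that, for every $z\le\tau$, these subspaces can be coupled to lie inside subspaces with law $\mathbf P_z$. Consequently
$$\mathbf E_z\rho_v(V)\ge\bar\rho\quad\text{for all cubes }V,\ v\in V,\ 0\le z\le\tau. \tag{8.8}$$

The function $\phi(z)=\mathbf E_z[\dim\mathcal K(V,C)-\dim\mathcal K^0(V,C)]$ takes values in $[0,J|\partial V|]$. Changing $C_v$ from $\mathbb W$ to $\{0\}$ lowers the two dimensions by $\rho_v(V)$ and $\rho_v^0(V)$ respectively. By (8.7) and (8.8),
$$-\phi'(z)=\sum_{v\in V}\mathbf E_z\big[\rho_v(V)-\rho_v^0(V)\big]\ge|V|(\bar\rho-2D\eta),\qquad0\le z\le\tau.$$
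Thus $\tau|V|(\bar\rho-2D\eta)\le J|\partial V|$. Letting the cube grow gives $\bar\rho\le2D\eta$.

If $\rho_0(\Lambda_r)=0$ for some $r$ and the origin is not lost, then the data determine $U_0$, $G_0$ and $\varepsilon_0$, and hence $Y_0$. Therefore
$$L_\infty^*(p)\le2D\eta+s\quad\text{for all }p<p_*. \tag{8.9}$$

Since $D=NJ$, $\eta=c'e^{-cJ}$ and $s\le2^{-J}$, the bounds (8.6) and (8.9) give the theorem once $J$ is large in terms of $N$ and $\epsilon$. Neither $J$ nor $k$ depends on $p_*$, so neither do $m$ and $a$. □
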